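# NEARLY SHARP CONVERGENCE CONDITIONS OF THE AOR-LIKE SPLITTING METHOD FOR GENERALIZED ABSOLUTE VALUE EQUATIONS IN ABSOLUTE NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lin's AOR-like matrix splitting method for $Ax-B|x|=b$, with $A=M-N$ and parameters $0<\omega<2$, $r>0$. Let $\nu_*\le1$ be the largest constant such that $\|M^{-1}N\|+\|M^{-1}B\|<\nu_*$ guarantees global convergence in every dimension and every absolute norm. We determine $1-\nu_*$ up to logarithmic factors, uniformly on compact parameter sets. It has order $\varepsilon^2/\sigma$, where $\varepsilon$ is the negative mass of the method's convolution weights and $\sigma$ is their absolute mass after the first weight. The lower bound comes from absolute value equations on which the method has a periodic orbit. In particular, $\nu_*=1$ exactly when $\omega\le1$ and $r\le1$. For fixed $\omega<1$, we obtain the sharp leading term of the admissible excess $r-1$ as the contraction constant tends to one.

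**Keywords** Generalized absolute value equations, matrix splitting, absolute norms, periodic orbits, lower bounds.

**MSC(2010)** 65F10, 65H10.

## 1. Introduction

We are concerned with the generalized absolute value equation (GAVE)

$$Ax-B|x|=b, \tag{1.1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, which goes back to Rohn [13]. Its special case $B=I$ is the absolute value equation (AVE)

$$Ax-|x|=b. \tag{1.2}$$

Ke and Ma [9] introduced an SOR-like method for (1.2). Its parameter range was studied further in [5, 8, 12]. Liu, Luo, Chen and Han [12] enlarged the range of [5] to $0<\omega<2/(1+\|A^{-1}\|_2^{1/2})$, assuming $\|A^{-1}\|_2<1$.

Lin [10] recently combined a splitting $A=M-N$ with two relaxation parameters $\omega$ and $r$; see Method 2.1 below. The convergence criterion of [10, Theorem 2.1] is $\rho(T(\omega,r))<1$ for a $3\times3$ comparison matrix $T$. For $0<\omega<2$, this amounts to

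$$\frac{\omega(r+|\omega-r|)}{(1-|1-\omega|)^2}\,\big(\|M^{-1}\|\|N\|+\|M^{-1}B\|\big)<1; \tag{1.3}$$

see Remark 2.1. The conditions of [10, Theorem 2.2] are sharp for the stronger inequality $\|T(\omega,r)\|_\infty<1$, which leaves open when the method itself fails. Both theorems are stated for the 1-, 2- and $\infty$-norms, but their proofs apply without change to every absolute norm.

We ask how far these results can be improved in that generality. Put

$$\nu:=\|M^{-1}N\|+\|M^{-1}B\|.$$

Let $\nu_*(\omega,r)$ be the largest number in $[0,1]$ such that the method converges to the solution whenever $\nu<\nu_*(\omega,r)$. This is required for every dimension, absolute norm, right-hand side and choice of initial vectors.

After the auxiliary variables are eliminated, the method is a convolution with explicit weights $g_1,g_2,\ldots$ of sum one. Define

$$\varepsilon:=\sum_{j\ge2}\max\{-g_j,0\},\qquad \sigma:=\sum_{j\ge2}|g_j|,\qquad \Lambda:=1+\log(\sigma/\varepsilon)\quad(\text{if }\varepsilon>0).$$

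We prove that $\nu_*=1$ if $\varepsilon=0$, and that otherwise

$$c\,\frac{\varepsilon^2}{\sigma}\,\Lambda^{-10}\ \le\ 1-\nu_*(\omega,r)\ \le\ C\,\frac{\varepsilon^2}{\sigma}\,\Lambda^{2}, \tag{1.4}$$

with positive constants that are uniform on compact subsets of $(0,2)\times(0,\infty)$. The triangle inequality alone gives only $1-\nu_*\le2\varepsilon$.

Criterion (1.3) permits contraction constants arbitrarily close to one only on the triangle $0<r\le\omega\le1$. By (1.4), the exact set with this property is the square $0<\omega,r\le1$. For fixed $\omega<1$ and $\nu\uparrow1$, the interval of guaranteed convergence in $r$ ends at

$$r=1+\big(2+o(1)\big)\,\frac{1-\omega}{\omega}\cdot\frac{\log(1-\omega)}{\log(1-\nu)}.$$

Our examples use a maximum of 1-norms over pairs of coordinates. We do not claim sharpness for the 1-, 2- or $\infty$-norm taken separately.

Several earlier ideas enter the proofs. The link between non-negative coefficients and contractivity in arbitrary norms is classical [14]. Transport estimates for distances between iterates are developed in [3, 4] for non-negative weights, with extremal maps that are general Lipschitz maps. We treat signed weights by a discrete form of reflection coupling with a concave distance [6, 11]. Cycles built on roots of unity were used for the heavy-ball method in [7], and tracking a first harmonic is the classical idea of harmonic balance. The additional difficulty here is to realize an exact cycle by a single map $x\mapsto A^{-1}(|x|+b)$ with a nearly optimal contraction constant.

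Section 2 contains the convergence theorem, the construction and their consequences. Section 3 compares the conditions numerically, and Section 4 concludes.

**Notations.** A norm is *absolute* if $\|\,|x|\,\|=\|x\|$. Such a norm is monotone [1], so $\|\,|x|-|y|\,\|\le\|x-y\|$. Matrices carry the induced norm. In even dimension we use the absolute norm

$$\|x\|_{\infty,1}:=\max_i\big(|x_{2i-1}|+|x_{2i}|\big).$$

We write $s^\pm=\max\{\pm s,0\}$, and $\mathbf 1$ for the vector of ones. For a sequence $f$ on $\mathbb Z$, let $(g*f)(t)=\sum_{j\ge1}g_jf(t-j)$. A *shift* of $f$ is a sequence $f(\cdot-s)$ with $s\in\mathbb Z$. Throughout, $0<\omega<2$, $r>0$ and $a:=1-\omega$.

## 2. Main results

**Method 2.1** (AOR-like matrix splitting iteration [10]). Let $A=M-N$ with $M$ non-singular. Starting from $x^{(0)},z^{(0)},y^{(0)}\in\mathbb R^n$, compute

$$\begin{cases}
x^{(k+1)}=ax^{(k)}+\omega M^{-1}(z^{(k)}+By^{(k)}+b),\\
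z^{(k+1)}=az^{(k)}+rNx^{(k+1)}+(\omega-r)Nx^{(k)},\\
y^{(k+1)}=ay^{(k)}+r|x^{(k+1)}|+(\omega-r)|x^{(k)}|.
\end{cases} \tag{2.1}$$

The map $F(x):=M^{-1}(Nx+B|x|+b)$ is $\nu$-Lipschitz. If $\nu<1$, its fixed point $x^*$ is the unique solution of (1.1). Define the weights by

$$G(\zeta)=\sum_{j\ge1}g_j\zeta^j:=\frac{\omega\zeta\,(r+(\omega-r)\zeta)}{(1-a\zeta)^2}. \tag{2.2}$$

Then $\sum_jg_j=1$ and, with the convention $0^0=1$,

$$g_1=\omega r,\qquad g_j=\omega a^{j-2}\big[ra+\omega(1-r)(j-1)\big]\quad(j\ge2). \tag{2.3}$$

Moreover,

$$g_{j+2}=2ag_{j+1}-a^2g_j\quad(j\ge1). \tag{2.4}$$

We shall also use

$$E:=\sum_{j\ge2}(j-1)g_j^-,\qquad \kappa:=\min\{g_1-\varepsilon,\,g_2\},\qquad R_J:=\sum_{j>J}(j-J)g_j\quad(J\ge0).$$

**Lemma 2.1.** (1) *The iterates of Method 2.1 satisfy, for $k\ge0$,*

$$x^{(k+2)}-2ax^{(k+1)}+a^2x^{(k)}=\omega rF(x^{(k+1)})+\omega(\omega-r)F(x^{(k)}). \tag{2.5}$$

(2) *Let $M=A$ and $B=I$. If a bounded sequence $X$ on $\mathbb Z$ satisfies $X=g*F(X)$, then suitable initial vectors give $x^{(k)}=X(k)$ for all $k\ge0$.*

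(3) *We have $\varepsilon=0$ if and only if $\omega\le1$ and $r\le1$.*

**Proof.** (1) Put $v^{(k)}=M^{-1}(z^{(k)}+By^{(k)}+b)$. Then

$$x^{(k+1)}-ax^{(k)}=\omega v^{(k)},\qquad v^{(k+1)}-av^{(k)}=rF(x^{(k+1)})+(\omega-r)F(x^{(k)}).$$

Eliminating $v$ gives (2.5).

(2) By (2.2), $X$ satisfies (2.5). Hence (2.1) holds with $x^{(k)}=X(k)$, $z^{(k)}=0$ and $y^{(k)}=\omega^{-1}A(X(k+1)-aX(k))-b$.

(3) For $a\ge0$ this follows from (2.3). For $a<0$, the identity $g_3+2|a|g_2+a^2g_1=0$ and $g_1>0$ force $g_2<0$ or $g_3<0$. □

Fix a compact set $\mathcal K\subset(0,2)\times(0,\infty)$ and a number $q<1$ with $q>\max_{\mathcal K}|a|$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\mathcal K$ and may change from line to line.

**Lemma 2.2.** *If $(\omega,r)\in\mathcal K$ and $\varepsilon>0$, then:*

(1) *$\varepsilon\le\sigma\le C$, and $|g_j|\le C\sigma q^j$ for $j\ge2$;*

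(2) *$E\le C\varepsilon\Lambda$ and $\sigma\le C(g_2^++\varepsilon)$;*

(3) *$R_J\le-c\varepsilon$ for some $J\ge1$.*

**Proof.** Solving (2.4) gives $g_{k+i}=ia^{i-1}g_{k+1}-(i-1)a^ig_k$ for $i,k\ge1$. Thus

$$|g_{k+i}|\le Cq^i(|g_k|+|g_{k+1}|)\qquad(i\ge0,\ k\ge1). \tag{2.6}$$

Taking $k=2$ proves (1).

Split the sum defining $E$ at a sufficiently large constant multiple of $\Lambda$. The first part is at most $C\varepsilon\Lambda$, and by (1) the tail is at most $C\sigma e^{-\Lambda}\le C\varepsilon$. Next, $-\varepsilon\le g_3\le2|g_2|$ by (2.4), and $|g_2|\le g_2^++\varepsilon$. Together with (2.6), this proves (2).

For (3), suppose first that $a\ge0$. Then $r>1$, and (2.3) gives $J\ge1$ such that $g_j\ge0$ for $j\le J$ and $g_j\le0$ for $j>J$. Hence $R_J\le-\varepsilon$.

Now let $a<0$ and put $\delta=\sup_{J\ge1}(-R_J)$. Since $R_J\to0$, we have $\delta\ge0$. Also $R_0=R_1+1\ge-\delta$. By (2.4),

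$$R_{J+2}=-2|a|R_{J+1}-a^2R_J\le3\delta\qquad(J\ge0).$$

The identity $g_J=R_{J-1}-2R_J+R_{J+1}$ now gives $g_2\ge-8\delta$ and $|g_3|,|g_4|\le12\delta$. By (2.6) with $k=3$, we get $\varepsilon\le C\delta$. In particular $\delta>0$, so the supremum is attained. □

We first improve the sufficient conditions.

**Theorem 2.1.** *Let $\nu=\|M^{-1}N\|+\|M^{-1}B\|$ in an absolute norm. Method 2.1 converges to the unique solution of (1.1), from all initial vectors, under either of the following conditions:*

(1) $\nu(1+2\varepsilon)<1$;

(2) *$0<2E\le\kappa$ and $\nu(1+16E^2/\kappa)<1$.*

**Proof.** Let $d$ be a bounded non-decreasing function on $\{0,1,\ldots\}$ with $d(0)=0$ and $d(1)\ge\frac12$. For a bounded vector sequence $f$ on $\mathbb Z$, put

$$[f]:=\sup_{t'<t}\frac{\|f(t)-f(t')\|}{d(t-t')}.$$

We first choose $d$ so that

$$[g*f]\le\Gamma[f]\quad\text{for all bounded } f,\qquad\text{where }\nu\Gamma<1. \tag{2.7}$$

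Under condition (1), take $d(s)=1$ for $s\ge1$ and $\Gamma=\sum_j|g_j|=1+2\varepsilon$.

Under condition (2), let $L=\lfloor\kappa/(2E)\rfloor$, so that $L\ge1$ and $L\ge\kappa/(4E)$. Take

$$d(s)=s-\frac{s^2}{2L}\quad(0\le s\le L),\qquad d(s)=\frac L2\quad(s\ge L).$$

Put $\mu_1=g_1-\varepsilon$ and $\mu_j=g_j^+$ for $j\ge2$. These numbers are non-negative, have sum one and satisfy $\mu_1,\mu_2\ge\kappa$. We have

$$(g*f)(t)=\sum_j\mu_jf(t-j)+\sum_jg_j^-\big(f(t-1)-f(t-j)\big).$$

Suppose $[f]\le1$. Since $d(s)\le s$, the last sum has norm at most $E$.

Let $s=t-t'\ge1$. In $\sum_j\mu_j(f(t-j)-f(t'-j))$, take weight $\kappa$ from each of the first two terms and regroup it as

$$\kappa\big(f(t-1)-f(t'-2)\big)+\kappa\big(f(t-2)-f(t'-1)\big).$$

This gives

$$\|(g*f)(t)-(g*f)(t')\|\le d(s)+\kappa\big[d(s+1)-2d(s)+d(s-1)\big]+2E.$$

For $s<L$ the bracket equals $-1/L$, so the right side is at most $d(s)$. For $s\ge L$ the bracket is non-positive, so the right side is at most $d(s)(1+4E/L)$. Hence (2.7) holds with $\Gamma=1+16E^2/\kappa$.

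We now apply (2.7) to the iteration. Put $e(t)=x^{(t)}-x^*$ for $t\ge0$ and $e(t)=0$ for $t<0$. Let $f(t)=F(x^*+e(t))-x^*$ and $\phi=e-g*f$. By (2.2) and (2.5),

$$\phi(t+2)=2a\phi(t+1)-a^2\phi(t)\qquad(t\ge0).$$

Thus $\phi$ is bounded and tends to zero.

Let $S_k<\infty$ be the supremum of $\|e(t)-e(t')\|/d(t-t')$ over $t'<t\le k$. The sequence $f_k(t)=f(\min\{t,k\})$ satisfies $[f_k]\le\nu S_k$, and $g*f_k$ agrees with $g*f$ up to time $k$. Therefore

$$S_k\le\nu\Gamma S_k+4\sup_t\|\phi(t)\|.$$

So $(S_k)$ is bounded. Taking $t'<0$ and using the boundedness of $d$, we see that $e$ is bounded.

Suppose $e(t)\not\to0$. A diagonal argument gives $k_i\to\infty$ such that $e(k_i+t)\to\bar e(t)$ for every $t\in\mathbb Z$, with $\bar e(0)\ne0$. By dominated convergence,

$$\bar e=g*\big(F(x^*+\bar e)-x^*\big).$$

Hence $[\bar e]\le\nu\Gamma[\bar e]$, and $\bar e$ is constant. Then $x^*+\bar e(0)$ is a second fixed point of $F$, a contradiction. □

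**Remark 2.1.** The matrix $T$ of [10] is $T_1^{-1}T_2$, where $T_1$ and $T_2$ are the matrices on the left and right of [10, (2.11)]. They form a regular splitting of

$$\begin{pmatrix}1-|a|&-\omega\|M^{-1}\|&-\omega\|M^{-1}B\|\\-(r+|\omega-r|)\|N\|&1-|a|&0\\-(r+|\omega-r|)&0&1-|a|\end{pmatrix}.$$

Thus $\rho(T)<1$ if and only if this Z-matrix has positive principal minors [2], which is (1.3). By (2.2), the fraction in (1.3) is at least $\sum_j|g_j|$. So Theorem 2.1(1) contains Lin's criterion. For $r=\omega$, $M=A$ and $B=I$, it gives the range of [12].

We turn to the lower bound. The next lemma converts a system of maxima and minima into an AVE.

**Lemma 2.3.** *Let $0<\nu_0<\nu_1$. Let $\xi_1,\ldots,\xi_D$ be real $P$-periodic sequences, not all constant. Suppose each $\xi_i$ has one of the forms*

$$\nu_0\,g*\max\{\xi_j+\alpha,\xi_k\},\qquad \nu_0\,g*\min\{\xi_j+\alpha,\xi_k\},\qquad g*\sum_j\gamma_j\xi_j, \tag{2.8}$$

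*where $\sum_j|\gamma_j|\le\nu_0$, and the indices and real constants may depend on $i$. Then there is an AVE (1.2) of dimension $4PD$, with $\|A^{-1}\|_{\infty,1}<\nu_1$, on which Method 2.1 with $M=A$ generates a non-constant periodic sequence $x^{(k)}$ from suitable initial vectors.*

**Proof.** For the first two forms in (2.8), set

$$x_{2i-1}=\frac{\nu_0}2(\xi_j+\alpha+\xi_k)+\beta,\qquad x_{2i}=\frac{\nu_0}2(\xi_j+\alpha-\xi_k).$$

For the third, set $x_{2i-1}=\sum_j\gamma_j\xi_j+\beta$ and $x_{2i}=0$. Choose $\beta$ so large that all $x_{2i-1}(t)$ are positive. In each case, for the appropriate sign,

$$\xi_i=g*\big(|x_{2i-1}|\pm|x_{2i}|-\beta\big).$$

Thus $x=W\xi+b_0$ and $\xi=g*(V|x|-\beta\mathbf 1)$ for constant matrices $V,W$ and a constant vector $b_0$. The identity $|u+v|+|u-v|=2\max\{|u|,|v|\}$ shows that $W$ has norm at most $\nu_0$ from $\|\cdot\|_\infty$ to $\|\cdot\|_{\infty,1}$. The matrix $V$ has norm at most one in the opposite direction. With $Q=WV$, we obtain

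$$x=g*(Q|x|+b_1),\qquad\|Q\|_{\infty,1}\le\nu_0,$$

for a constant vector $b_1$. The sequence $x$ is non-constant because $\xi$ is.

It remains to make the matrix invertible. Replace $x(t)$ by $(x(t),x(t-1),\ldots,x(t-P+1))$, and replace $Q$ and $b_1$ by the corresponding direct sums. Then, for real coefficients $\gamma_0,\ldots,\gamma_{P-1}$,

$$\sum_t\gamma_t|x(t)|=0\quad\Longrightarrow\quad\sum_t\gamma_t|x(t-j)|=0\ \text{ for every }j. \tag{2.9}$$

Let $x'=g*(\nu_0|x|+\beta'\mathbf 1)$, with $\beta'$ so large that $x'>0$. The sequence $X=(x,x')$ satisfies

$$X=g*(Q_0|X|+b_2),\qquad Q_0=\begin{pmatrix}Q&0\\ \nu_0I&0\end{pmatrix},\qquad\|Q_0\|_{\infty,1}\le\nu_0.$$

Consider the subspace $\mathcal V=\{\sum_t\gamma_t|X(t)|:\sum_t\gamma_t=0\}$. If $Q_0$ annihilates such a vector, then $\sum_t\gamma_t|x(t)|=0$, and (2.9) gives $\sum_t\gamma_t|x'(t)|=0$. So $Q_0$ is injective on $\mathcal V$, and some invertible matrix $Q_1$ agrees with it there.

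The determinant of $Q_\tau=Q_0+\tau(Q_1-Q_0)$ is a non-zero polynomial in $\tau$. For small $\tau>0$, the matrix $Q_\tau$ is therefore invertible and has norm less than $\nu_1$. Moreover, $(Q_0-Q_\tau)|X(t)|$ does not depend on $t$. Put

$$A=Q_\tau^{-1},\qquad b=A\big(b_2+(Q_0-Q_\tau)|X(0)|\big).$$

Then $X=g*\big(A^{-1}(|X|+b)\big)$, and Lemma 2.1(2) applies. □

**Theorem 2.2.** *Let $(\omega,r)\in\mathcal K$ with $\max\{\omega,r\}>1$. There is an AVE (1.2) of dimension at most $C(\sigma/\varepsilon)^5$ with*

$$\|A^{-1}\|_{\infty,1}\le1-c\,\frac{\varepsilon^2}{\sigma}\,\Lambda^{-10},$$

*on which Method 2.1 with $M=A$ generates a non-constant periodic sequence $x^{(k)}$ from suitable initial vectors.*

**Proof.** Convolution with $g$ damps a slow cosine only slightly, but it produces a small undershoot at a corner. We collect enough undershoots to outweigh the damping, and then average them back into an exact cosine.

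By Lemma 2.2(3), there is $J\ge1$ with $R_J\le-\delta$, where $\delta=c_0\varepsilon$ and $c_0>0$ depends only on $\mathcal K$. Let $p$ be the least integer $p\ge p_0$ such that

$$2^p\delta\ge p^3\sigma. \tag{2.10}$$

Here $p_0$ is a sufficiently large constant depending only on $\mathcal K$. The constants in Steps 1–3 are independent of $p_0$. Set

$$K=2^p,\quad m=p+2,\quad \ell=p^2,\quad h=(m+1)\ell,\quad P=24Kh,\quad\theta=\frac{2\pi}P.$$

By Lemma 2.2(1) and (2.10), for large $p_0$,

$$\sigma\theta\le\frac{\delta}{p^3},\qquad\sum_{j>\ell}j|g_j|\le\frac{\delta}{p^3}. \tag{2.11}$$

In particular $J<\ell$.

All sequences below are $P$-periodic, and times are represented in $(-P/2,P/2]$. Define

$$w(t)=\cos\theta t,\qquad t_i=(2K+2i-1)h,\qquad\alpha_i=\cos\theta t_i\qquad(1\le i\le K).$$

The windows $I_i=\{t:\big||t|-t_i\big|<h\}$ are disjoint and lie in $\{t:\pi/6<|\theta t|<\pi/3\}$. Let

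$$\mathcal Hf(t):=(g*f)(t+1)=f(t)+\sum_{j\ge2}g_j\big(f(t+1-j)-f(t)\big).$$

Define a binary tree of sequences by

$$\begin{aligned}
u_i^1&=\mathcal H\max\{w-\alpha_i,0\},\qquad u_i^2=\mathcal H\min\{u_i^1,0\}&&(1\le i\le K),\\
u_i^k&=\mathcal H\min\{u_{2i-1}^{k-1},u_{2i}^{k-1}\}&&(3\le k\le m,\ 1\le i\le2^{m-k}).
\end{aligned} \tag{2.12}$$

Write $u=u_1^m$ and $\widehat f=P^{-1}\sum_{t\bmod P}f(t)e^{-\mathrm i\theta t}$.

**Step 1: the undershoots add up.** Let $\widetilde{\mathcal H}$ be obtained by keeping only $2\le j\le\ell$ in the last sum defining $\mathcal H$. Define $\tilde u_i^k$ by (2.12) with $\widetilde{\mathcal H}$ in place of $\mathcal H$.

If $|t|\ge t_i+\ell$, then $\tilde u_i^1(t)=0$. If $|t|\le t_i-\ell$, then

$$\tilde u_i^1(t)=\widetilde{\mathcal H}w(t)-\alpha_i\ge\frac{\ell\theta}2-C\theta\ge0.$$

Hence $\min\{\tilde u_i^1,0\}$ is supported within distance $\ell$ of $\pm t_i$. By Taylor's formula, (2.11) and $\sin\theta t_i\ge\frac12$,

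$$\begin{aligned}
\tilde u_i^1(t_i+J-1)&=\sum_{j=J+1}^{\ell}g_j\big[\cos\theta(t_i+J-j)-\cos\theta t_i\big]\\
&=\theta R_J\sin\theta t_i+O(\delta\theta/p^3)\le-\frac{\delta\theta}4 .
\end{aligned}$$

The operator $\widetilde{\mathcal H}$ preserves sums over a period and enlarges supports by less than $\ell$. For sequences $f,f'$ with disjoint supports, we have both $\min\{f,f'\}\le0$ and $\min\{f,f'\}\le f+f'$.

By induction on $k\ge2$, the sequence $\tilde u_i^k$ is supported within distance $k\ell<h$ of the points $\pm t_{i'}$ belonging to its $2^{k-2}$ leaves, and its sum is at most $-2^{k-2}\delta\theta/4$. Thus $\tilde u_1^m=\widetilde{\mathcal H}v$, where $v\le0$ is supported in $\bigcup_iI_i$ and

$$S:=-\frac1P\sum_{t\bmod P}v(t)\ \ge\ \frac{K\delta\theta^2}{8\pi}\ \ge\ S_0:=\frac{p^3\sigma\theta^2}{8\pi}. \tag{2.13}$$

Since $\cos\theta t\ge\frac12$ on the windows,

$$|\widehat v|\le S,\qquad\operatorname{Re}\widehat v\le-S/2. \tag{2.14}$$

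In the supremum norm, $\mathcal H$ and $\widetilde{\mathcal H}$ have norm at most $C$, and their difference has norm at most $C\sigma q^\ell$. Maxima and minima are non-expansive in that norm. Hence

$$\|u-\tilde u_1^m\|_\infty\le C^m\sigma q^{p^2}=O(\sigma\theta^2),$$

because $\theta^{-1}=e^{O(p)}$. Finally, $\widetilde{\mathcal H}$ multiplies the first harmonic by $1+O(\theta)$. It follows that

$$\widehat u=\widehat v+O(\theta S+\sigma\theta^2). \tag{2.15}$$

**Step 2: the gain exceeds the damping.** The multiplier of $\mathcal H$ on $e^{\mathrm i\theta t}$ is

$$H=\sum_jg_je^{-\mathrm i\theta(j-1)}=1-\mathrm i\theta R_1+O(\sigma\theta^2),\qquad R_1=O(\sigma).$$

Put $Z=H(H^m-2\widehat u)$. By (2.15),

$$Z=1-\mathrm i(m+1)\theta R_1-2\widehat v+O(p^2\sigma\theta^2+\theta S).$$

The error term is $O(S/p)$ by (2.13). For large $p_0$, (2.14) therefore gives

$$\operatorname{Re}Z\ge1+\tfrac34S,\qquad\theta|\operatorname{Im}Z|\le\tfrac14S. \tag{2.16}$$

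For $0\le\psi<\theta$, the number $e^{\mathrm i\psi}$ is a non-negative combination of $1$ and $e^{\mathrm i\theta}$, with coefficient sum

$$\cos\psi+\sin\psi\tan(\theta/2)\le1+\theta\sin\psi.$$

By rotation and conjugation, every $\chi$ with $\operatorname{Re}\chi>0$ is a non-negative combination of $P$-th roots of unity with coefficient sum at most $|\chi|+\theta|\operatorname{Im}\chi|$. Apply this to $\chi=1/Z$. Using (2.16), $S\ge S_0$ and $S_0\le1$, we find $\gamma_s\ge0$ such that

$$Z\sum_{s\bmod P}\gamma_se^{-\mathrm i\theta s}=1,\qquad\sum_s\gamma_s\le\frac{1+S/4}{1+3S/4}\le1-\frac{S_0}4. \tag{2.17}$$

**Step 3: closing the cycle.** Put

$$\beta_s=-2\cos\theta s,\qquad w_k=\mathcal H^kw,\qquad U_{s,i}^k=w_k+\beta_su_i^k(\cdot-s).$$

Let $\mathcal F_0$ consist of the shifts of $w$. For $1\le k\le m$, let $\mathcal F_k$ consist of the shifts of $w_k$ and of all the $U_{s,i}^k$.

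We claim that every member of $\mathcal F_k$, $k\ge1$, has the form

$$\mathcal H\max\{\xi+\alpha,\xi'\}\quad\text{or}\quad\mathcal H\min\{\xi+\alpha,\xi'\},\qquad\xi,\xi'\in\mathcal F_{k-1},\ \alpha\in\mathbb R. \tag{2.18}$$

For $w_k$, take $\xi=\xi'=w_{k-1}$ and $\alpha=0$. For $U_{s,i}^k$, note that $f+\beta\max\{f_1,f_2\}$ is the maximum or the minimum of $f+\beta f_1$ and $f+\beta f_2$, according to the sign of $\beta$. The same holds with $\min$ in place of $\max$. So (2.12) proves the claim for $k\ge2$. For $k=1$, we also use

$$w(t)+\beta_sw(t-s)=-\cos\theta(t-2s)=w(t-2s+P/2).$$

Shifts preserve the form (2.18), and the claim follows.

Averaging over $s$ removes all harmonics except the first:

$$U(t):=\frac1P\sum_{s\bmod P}U_{s,1}^m(t)=\operatorname{Re}\big[(H^m-2\widehat u)e^{\mathrm i\theta t}\big].$$

By (2.17),

$$w=\mathcal H\sum_s\gamma_sU(\cdot-s).$$

Thus each member of $\mathcal F_0$ is $\mathcal H$ applied to a non-negative combination of members of $\mathcal F_m$, with total weight at most $1-S_0/4$. All the families are closed under shifts, so $\mathcal H$ may be replaced by $g*$ in these representations.

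Set $\nu_0=(1-S_0/4)^{1/(m+1)}$. The finite family $\bigcup_{k=0}^m\nu_0^k\mathcal F_k$ satisfies (2.8). Lemma 2.3, with $\nu_1=(1+\nu_0)/2$, gives an AVE with a non-constant periodic orbit and

$$1-\|A^{-1}\|_{\infty,1}\ge\frac{S_0}{8(m+1)}\ge cp^2\sigma\theta^2\ge c\,\sigma\,4^{-p}p^{-4}.$$

Now fix $p_0$. The minimality of $p$ in (2.10) gives $2^p\le Cp^3\sigma/\varepsilon$, and hence $p\le C\Lambda$. This proves the stated bound on $\|A^{-1}\|_{\infty,1}$. The family has $O(P^2K)$ members, so the dimension is $O(P^3K)=O((\sigma/\varepsilon)^5)$. □

**Remark 2.2.** Multiplying the equation by a constant $s>0$ gives a GAVE with $M=sA$, $N=0$, $B=sI$ and the same orbit. For large $s$,

$$\|M^{-1}\|_{\infty,1}+\|M^{-1}B\|_{\infty,1}=(1+1/s)\|A^{-1}\|_{\infty,1}<1.$$

So the examples can also be made to satisfy the matrix hypotheses of [10, Theorem 2.2] in this norm.

Theorems 2.1 and 2.2 have the following consequences.

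**Corollary 2.1.** *We have $\nu_*(\omega,r)=1$ if and only if $\omega\le1$ and $r\le1$. For all other $(\omega,r)\in\mathcal K$, the estimate (1.4) holds.*

**Proof.** On the square, $\varepsilon=0$ and Theorem 2.1(1) applies. Outside it, Theorem 2.2 gives the left inequality in (1.4).

For the right inequality, fix a small constant $c_1>0$. If $\varepsilon\ge c_1\sigma$, Theorem 2.1(1) gives $1-\nu_*\le2\varepsilon\le2\varepsilon^2/(c_1\sigma)$.

Suppose $\varepsilon<c_1\sigma$. Since $g_1=\omega r$ is bounded away from zero on $\mathcal K$, Lemma 2.2 gives $\kappa\ge c\sigma$ and $2E\le C\varepsilon\Lambda\le\kappa$, provided $c_1$ is small enough. Theorem 2.1(2) then gives $1-\nu_*\le16E^2/\kappa\le C\varepsilon^2\Lambda^2/\sigma$. □

**Corollary 2.2.** *Fix $0<\eta<\frac12$.*

(1) *Fix $0<\omega<1$. For $\nu_0<1$ put*

$$r_\pm=1+(2\pm\eta)\,\frac{1-\omega}\omega\cdot\frac{\log(1-\omega)}{\log(1-\nu_0)}.$$

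*If $\nu_0$ is sufficiently close to one, Method 2.1 converges whenever $0<r\le r_-$ and $\nu\le\nu_0$ in some absolute norm. For $r=r_+$, it has a non-constant periodic orbit on an AVE with $M=A$ and $\|A^{-1}\|_{\infty,1}\le\nu_0$.*

(2) *Fix $0<r<1$. For $\nu_0$ sufficiently close to one, the same two conclusions hold, respectively, for*

$$0<\omega\le1+(1-\nu_0)^{1/2+\eta}\qquad\text{and}\qquad\omega=1+(1-\nu_0)^{1/2-\eta}.$$

**Proof.** Parameters in the square are covered by Corollary 2.1.

(1) For $r>1$, formula (2.3) becomes

$$g_j=\omega^2(r-1)a^{j-2}(j_0-j),\qquad j_0=1+\frac{ra}{\omega(r-1)}.$$

As $r\downarrow1$, the ratio $\varepsilon/((r-1)a^{j_0})$ stays between two positive constants, and $\sigma\to a$. Both bounds in (1.4) therefore have logarithm

$$\big(2+o(1)\big)\frac{a\log a}{\omega(r-1)}.$$

Comparing this with $\log(1-\nu_0)$, and applying Corollary 2.1 and Theorem 2.2, proves the claim.

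(2) As $\omega\downarrow1$, formula (2.3) gives $\varepsilon=2(1-r)(\omega-1)+O((\omega-1)^2)$ and $\sigma\to1-r$. Both bounds in (1.4) are thus $(\omega-1)^{2+o(1)}$, and the claim follows in the same way. □

## 3. Numerical examples

The values in this section are evaluations of closed formulas.

**Example 3.1.** Let $\omega=\frac12$ and $r=1+\frac1k$ for an integer $k\ge10$. Then

$$g_j=\frac{k+2-j}{k\,2^j},\qquad\varepsilon=\frac1{k\,2^{k+1}},\qquad E=(k+4)\varepsilon,\qquad\kappa=\frac14.$$

For $N=0$, each of the three sufficient conditions has the form $\nu\Gamma<1$. Table 1 lists $\Gamma-1$.

**Table 1.** Values of $\Gamma-1$ for $\omega=1/2$.

| $r$ | Criterion (1.3) | Theorem 2.1(1) | Theorem 2.1(2) |
|---|---|---|---|
| 1.1 | 2.4 | $9.77\times10^{-5}$ | $2.99\times10^{-5}$ |
| 1.05 | 2.2 | $4.77\times10^{-8}$ | $2.10\times10^{-11}$ |
| 1.025 | 2.1 | $2.27\times10^{-14}$ | $1.60\times10^{-23}$ |

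For $r=1.05$, criterion (1.3) requires $\nu<5/16$, whereas Theorem 2.1 allows $\nu\le1-2.1\times10^{-11}$. By Theorem 2.2, the condition cannot be relaxed to $\nu<1$ in any row.

**Example 3.2.** The periodic orbits need not be detectable by linearization. For $|\zeta|=1$ and $s=|\zeta-1|^2$,

$$|1-a\zeta|^4-\omega^2|r+(\omega-r)\zeta|^2=s\big[\omega^2\big(2a-r(r-\omega)\big)+a^2s\big].$$

Hence $|G|\le1$ on the closed unit disc whenever

$$r(r-\omega)\le2(1-\omega). \tag{3.1}$$

All parameters in Table 1 satisfy (3.1).

Under (3.1), take an AVE from Theorem 2.2 and replace $|x|$ by $Dx$, where $D$ is any fixed diagonal sign matrix. Every eigenvalue $\mu$ of $A^{-1}D$ satisfies $|\mu|<1$. A characteristic root $\lambda$ of (2.5) with $|\lambda|\ge1$ would satisfy $\mu G(1/\lambda)=1$, which is impossible. Thus all these linear iterations converge, although the method itself cycles.

The choice of norm also matters. Under (3.1), the classical small-gain argument, namely Parseval's identity applied to $e=g*f+\phi$, gives convergence whenever $\nu<1$ in the 2-norm.

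## 4. Conclusions

For $0<\omega<2$ and $r>0$, we have located the worst-case convergence threshold of the AOR-like splitting method over all dimensions and absolute norms. It equals one exactly on the square $0<\omega,r\le1$. Elsewhere its distance from one is $\varepsilon^2/\sigma$ up to logarithmic factors, uniformly on compact parameter sets. The obstruction already occurs for AVEs solved with $M=A$, and for some parameters it occurs while every fixed sign pattern gives a convergent iteration.

The correct power of $\Lambda$ in (1.4) remains open, as does the least dimension of a counterexample. Our orbits use prescribed initial vectors, and we have not shown that they are attracting.
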